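# The Laws of Transfer of Control in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic DCL-PC describes agents who transfer control of Boolean variables to one another. Its axiomatization treats one fixed set of variables at a time. We study its *laws*: the schemes that are valid for every finite set of variables and every substitution of formulas for their letters. Our schemes use Boolean connectives and two operators, one for passing any number of variables along a fixed acyclic network of agents, and one for passing them back. We classify all such networks that have at least one edge. If every connected component has exactly one source and one sink, the laws are axiomatized by a single finite system and are EXPTIME-complete. For every other acyclic network they are $\Pi^0_1$-complete, and so have no recursive axiomatization. In particular, the laws of giving variables away are decidable for two agents and undecidable for any larger number. Completeness rests on a representation theorem: every finite poset with a least and a greatest element is the image of a finite Boolean lattice under a map that is a bounded morphism for both the order and its converse. This determines the tense logic of finite powersets.

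## 1. Introduction

In the cooperation logic CL-PC, the power of an agent comes from the Boolean variables that it controls (van der Hoek & Wooldridge, 2005). Van der Hoek, Walther, and Wooldridge (2010) made this power transferable. Their logic DCL-PC has programs that move variables between agents. Their account of *second-order control* is built on the operator $\langle\mathtt{give}_i^*\rangle$, which says what agent $i$ can bring about by giving variables away.

Their completeness theorem fixes a finite set of variables and reduces each formula to a list of the allocations and valuations that satisfy it. This settles every question about a given system. It does not tell us which principles of transfer hold in *all* systems, however many variables there are and whatever goals the agents have. We call such principles *laws*. The same authors also suggest arranging agents in a graph of authority, and ask how the structure of the graph is reflected in the logic.

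We take up both issues for acyclic networks, in which an edge says who may pass variables to whom. Our laws are built from two operators, for passing variables along the edges and for passing them back. Ability operators and named variables may occur in the formulas substituted into a law, but not in the law itself. Call a network *bounded* if each connected component has exactly one source and exactly one sink. After the definitions in Section 2, we prove four results.

- First, in Section 3, we show that every finite poset with a least and a greatest element is the image of a finite Boolean lattice under a bounded morphism for the order and its converse at once. This is the main technical result. It says that two agents exchanging variables can reproduce any such poset, as far as the two operators can tell.

- Second, in Section 4, we give one finite axiom system that is sound and complete for the laws of every bounded acyclic network with an edge.

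- Third, in Section 5, we show that these laws are EXPTIME-complete.

- Fourth, in Section 6, we show that the laws of every unbounded acyclic network are $\Pi^0_1$-complete. One case, an agent with two recipients, already follows from a theorem of Xiao (2026b).

Section 7 discusses earlier work, and Section 8 concludes.

## 2. Laws of Transfer

### 2.1 An Informal Introduction

A model of DCL-PC has a finite set $\mathbb A$ of agents, a finite non-empty set $\mathbb P$ of variables, an *allocation* $\xi:\mathbb P\to\mathbb A$, and a truth assignment $\theta$ to $\mathbb P$. The program $i\leadsto_p j$ is executable when $\xi(p)=i$. It sets $\xi(p)$ to $j$ and changes nothing else. Programs are combined as in dynamic logic, and the formula $controls(i,p)$ is true just when $\xi(p)=i$. We need nothing more about DCL-PC.

Consider the principle

$$\langle\mathtt{give}_1^*\rangle[\mathtt{give}_1^*]\alpha\to[\mathtt{give}_1^*]\langle\mathtt{give}_1^*\rangle\alpha .$$

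With two agents it is valid for every $\alpha$ and every $\mathbb P$, because agent 1 can always finish by giving everything to agent 2. With three agents it fails for $\alpha=controls(2,p)$, because $p$ may go to agent 3. So the laws depend on the network.

### 2.2 Syntax

A *network* is a finite acyclic directed graph $G=(\mathbb A,E)$ with at least one edge. We write $\le$ for the reflexive transitive closure of $E$, and take connected components without regard to direction. A poset is *bounded* if it has a least element $0$ and a greatest element $1$. Thus $G$ is bounded iff each of its components is a bounded poset.

*Schemes* are built from letters $\alpha$ by the grammar

$$\varphi::=\alpha\mid\neg\varphi\mid\varphi\vee\varphi\mid[+]\varphi\mid[-]\varphi .$$

The other connectives and the duals $\langle+\rangle,\langle-\rangle$ are defined as usual. Given $\mathbb P$, put

$$\mathtt{pass}=\bigcup_{(i,j)\in E}\ \bigcup_{p\in\mathbb P} i\leadsto_p j,\qquad \mathtt{back}=\bigcup_{(i,j)\in E}\ \bigcup_{p\in\mathbb P} j\leadsto_p i .$$

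**Definition 1** An *instance* of a scheme over $\mathbb P$ is obtained by replacing its letters by DCL-PC formulas over $\mathbb A$ and $\mathbb P$, replacing $[+]$ by $[\mathtt{pass}^*]$, and replacing $[-]$ by $[\mathtt{back}^*]$. A scheme is a *law of $G$* if all its instances, over all $\mathbb P$, are valid.

For the two-agent network $1\to2$, the operators $[+]$ and $[-]$ are equivalent to $[\mathtt{give}_1^*]$ and $[\mathtt{give}_2^*]$. For the *star*, whose edges lead from agent 1 to every other agent, $[+]$ is equivalent to $[\mathtt{give}_1^*]$.

### 2.3 A Kripke Semantics

Schemes can be interpreted on any poset. Letters denote arbitrary subsets, $[+]$ quantifies over the points $\ge$ the current one, and $[-]$ over the points $\le$ it. We order the set $\mathbb A^{\mathbb P}$ of allocations coordinatewise.

**Lemma 1** *A scheme is a law of $G$ iff it is valid on $\mathbb A^{\mathbb P}$ for every finite non-empty $\mathbb P$.*

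**Proof:** The program $\mathtt{pass}^*$ leads from $(\xi,\theta)$ exactly to the pairs $(\xi',\theta)$ with $\xi\le\xi'$, and $\mathtt{back}^*$ is its converse. For fixed $\theta$, every formula defines a set of allocations. Conversely, any set $X$ of allocations is defined by $\bigvee_{\xi\in X}\bigwedge_p controls(\xi(p),p)$. QED

**Definition 2** Let $f:X\to Q$ be a monotone map between posets. It is *up-exact at $x$* if every $q\ge f(x)$ equals $f(y)$ for some $y\ge x$. It is *down-exact at $x$* if every $q\le f(x)$ equals $f(y)$ for some $y\le x$. It is *exact* if it has both properties at every point.

Exact maps are the bounded morphisms of our language. If the letters on $X$ are interpreted by pulling back from $Q$, then $x$ and $f(x)$ satisfy the same schemes (Blackburn, de Rijke, & Venema, 2001).

## 3. A Representation Theorem

With two agents, the allocations form a powerset ordered by inclusion. This section identifies the exact images of powersets.

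**Theorem 1** *For every finite bounded poset $Q$ there are a finite non-empty set $V$ and an exact map from $2^V$ onto $Q$.*

Let us first see where the difficulty lies. If $Q$ is a lattice, the map $x\mapsto\bigvee x$ on $2^Q$ is up-exact. But take the lattice made of two chains $0<a<a'<1$ and $0<b<b'<1$. The set $\{a,b\}$ has value $1$, and none of its subsets has value $a'$. Adding variables to supply missing subsets creates sets that lack supersets, and it is not clear that the repairs can ever stop.

The proof has two stages. We first build exact maps on families of sets that are merely closed under subsets. We then use these as patches to repair a map on a full powerset, in rounds that decrease a numerical measure.

The case $|Q|=1$ is trivial, so assume $0\ne1$. The *height* of $q\in Q$ is the greatest number of steps in a strictly increasing chain from $0$ to $q$. Let $h$ be the height of $1$. We write $[n]$ for $\{1,\dots,n\}$.

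### 3.1 Tournaments

In a *tournament*, exactly one of any two distinct nodes *beats* the other, and no node beats itself. We use a coloured form of an argument of Erdős (1963). The *node* of a pair $(i,m)$ is $i$.

**Lemma 2** *Let $M$ be a finite set and $K,s\ge1$. On every sufficiently large finite set $I$ there are a tournament and maps $\chi_i:I\times M\to[K]$, for $i\in I$, with the following property. For all $u\subseteq I\times M$ with $|u|\le s$ and all $\kappa:u\to[K]$, some $i$ beats the node of every element of $u$ and has $\chi_i|_u=\kappa$.*

**Proof:** Choose all edge directions and all values of the $\chi_i$ independently and uniformly. Fix $u$ and $\kappa$. At least $|I|-s$ nodes do not occur in $u$. Each of them succeeds, independently, with probability at least $(2K)^{-s}$. So the probability of failure is exponentially small in $|I|$, while the number of pairs $(u,\kappa)$ is polynomial in $|I|$. QED

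### 3.2 Cells and Towers

A *cell on $Y$* is a monotone map $2^Y\to Q$ that is down-exact everywhere. Its *restriction* to $Y'\subseteq Y$ is the induced cell on $Y'$.

Put $s=h+h^2$ and $d=t+s$, where $t$ is a large integer. A cell $g$ is *thin for $q$* if all its values are at most $q$, and

$$g(y)=q\ \text{ when }|y|\ge t,\qquad g(y)=0\ \text{ when }|y|\le t-h .$$

Restrictions of thin cells are thin.

**Lemma 3** *If $t$ is sufficiently large, then for every $q\in Q$ and every $Y$ with $|Y|\le d$ there is a cell on $Y$ that is thin for $q$.*

**Proof:** We may assume $|Y|=d$. There are a tournament on $Y$ and a colouring $\gamma:Y\to Q$ such that any set of at most $s+h$ elements is beaten by an element of each colour. To see this, apply Lemma 2 with $I=Y$, $|M|=1$, $K=|Q|$ and the bound $s+h+1$, and put $\gamma(v)=\chi_v(e)$ for one fixed $e$.

Call $W\subseteq Y$ *regular* if it is a disjoint union $W_0\cup\{v_1,\dots,v_m\}$ such that $|W_0|=s$, $m\ge1$, each $v_a$ beats all of $W_0\cup\{v_1,\dots,v_{a-1}\}$, and

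$$q>\gamma(v_1)>\dots>\gamma(v_m).$$

Here $v_m$ is determined by $W$, as the only member that beats all the others. Define $g(Y\setminus W)$ to be $q$ if $|W|\le s$, to be $\gamma(v_m)$ if $W$ is regular, and to be $0$ otherwise.

Let $W$ be regular, and let $W'\subseteq W$ have $s+m'$ elements, with $m'\ge1$. Then $W'$ contains at least $m'$ of the $v_a$. The last $m'$ of these show that $W'$ is regular, with value at least $\gamma(v_m)$. Hence $g$ is monotone. If $|W|\ge s+h$ the value is $0$, since a strictly descending chain has at most $h$ steps, and ends at $0$ if it has $h$.

Finally, suppose $r<g(Y\setminus W)$. Then $|W|<s+h$. Enlarge $W$ to $s$ elements if it has fewer, and add an element of colour $r$ that beats it. The resulting set is regular with value $r$. So $g$ is down-exact. QED

Fix such a $t$. We next define a class of cells of bounded size, within which the top value can always be raised.

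**Definition 3** A *base* is a cell $f_0$ on a set $Y_0$ with $|Y_0|\le t+h$ that is $0$ on all sets of fewer than $t$ elements. A *tower* is a map $f_h$ obtained from a base in steps $j=1,\dots,h$. Step $j$ adds a set $Z_j$ of new elements, giving $Y_j=Y_{j-1}\cup Z_j$, and defines $f_j$ on $2^{Y_j}$ in one of two ways.

- In an *idle* step, $|Z_j|<h$ and $f_j(y)=f_{j-1}(y\cap Y_{j-1})$.
- In an *active* step, $|Z_j|=h$. We choose $q_j\ge f_{j-1}(Y_{j-1})$ of height $j$ and a cell $g_j$ on $Y_{j-1}$ that is thin for $q_j$, and put

$$f_j(y)=\begin{cases}g_j(y\cap Y_{j-1})&\text{if }Z_j\subseteq y,\\ f_{j-1}(y\cap Y_{j-1})&\text{otherwise.}\end{cases}$$

By induction, each $f_j$ is a cell that is $0$ on sets of fewer than $t$ elements. Indeed, in an active step $f_{j-1}\le g_j$ pointwise, because $g_j$ takes the value $q_j$ wherever $f_{j-1}$ is non-zero. This gives monotonicity. For down-exactness at $y$, keep $y\cap Z_j$ and shrink the rest. If $Z_j\subseteq y$ and $|y|<t$, then $|y\cap Y_{j-1}|<t-h$, so the value is $0$. Note also that $|Y_h|\le d$.

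**Lemma 4** *Let $f$ be a tower on $Y$.*

1. *Every restriction of $f$ is a tower.*
2. *If $q>f(Y)$, then $f$ is a restriction of a tower $f'$ on some $Y'$ with $f'(Y')=q$.*

**Proof:** For Item 1, intersect all the sets in the construction with the given subset. An active step stays active if all of $Z_j$ survives, and becomes idle otherwise.

For Item 2, let $k$ be the height of $q$. We first arrange that steps $k,\dots,h$ are idle and that $|Y_{k-1}|\ge t$.

Suppose that there is an active step, and let $j$ be the last one. If $|Y_{j-1}|\ge t$, then $f(Y)=q_j$, so $j<k$ and both requirements hold. Otherwise $|Y_j|<t+h$. We can then take $f_j$ as the base and make steps $1,\dots,j$ empty, so that no step is active.

Now suppose that no step is active. If $|Y_0|\ge t$, both requirements hold. If not, $f$ is constantly $0$, and we enlarge the base to the constantly $0$ cell on $t$ elements.

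To finish, enlarge $Z_k$ to $h$ elements and make step $k$ active, with $q_k=q$ and a cell from Lemma 3. The new tower has top value $q$. Since $Y$ does not contain the enlarged $Z_k$, its restriction to $Y$ is $f$. QED

### 3.3 Exact Complexes

A *complex* is a non-empty family of subsets of a finite set of *vertices* that is closed under subsets. Its members, the *faces*, are ordered by inclusion. We glue towers into a complex in such a way that being a face can be checked on triples.

**Lemma 5** *Let $K\ge1$ and let $c$ be a finite non-empty set. There are a complex $\Delta$, an exact map $\ell:\Delta\to Q$, and a map $b$ from the vertices to $c$, such that:*

1. *every set of vertices that is not a face contains a non-face of at most three vertices;*
2. *if $\ell(\delta)\ne0$, then $\delta$ has more than $K$ vertices in $b^{-1}(j)$ for every $j\in c$.*

**Proof:** By Lemma 2, take a tournament in which every set of at most $d$ nodes is beaten by some node. The vertices are all tuples $v=(i_v,k_v,f_v,D_v)$, where $i_v$ is a node, $f_v$ is a tower on a set $Y_v\subseteq[d]$, $k_v\in Y_v$, and $D_v$ is a function from $[d]$ to $2^{[d]}$. Write $u\prec v$ if $i_v$ beats $i_u$.

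A set $\delta$ of vertices is a face if $\prec$ orders it linearly and, for all $u\prec v$ in $\delta$:

- $k_u\ne k_v$;
- $D_v(k_u)\subseteq Y_u\cap Y_v$, and $f_u$ and $f_v$ agree on all subsets of $D_v(k_u)$;
- $k_w\in D_v(k_u)$ for every $w\in\delta$ with $w\preceq u$.

These are universal conditions on at most three vertices. So we have a complex, and Item 1 holds.

Write $k(\delta)=\{k_u:u\in\delta\}$. Put $\ell(\emptyset)=0$. If the face $\delta$ has last vertex $v$, then $k(\delta)\subseteq Y_v$, and we put $\ell(\delta)=f_v(k(\delta))$. We claim that

$$\ell(\delta')=f_v(k(\delta'))\quad\text{for all }\delta'\subseteq\delta. \tag{1}$$

This is clear if $\delta'$ is empty or contains $v$. Otherwise $\delta'$ has a last vertex $u\prec v$. Then $k(\delta')\subseteq D_v(k_u)$, so $f_u$ and $f_v$ agree on $k(\delta')$. By (1) and Lemma 4, the values of $\ell$ on the subsets of a face form a copy of a tower on $k(\delta)$. So $\ell$ is monotone and down-exact.

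Let $q>\ell(\delta)$. Lemma 4 extends this tower to a tower $f'$ on $Y'$ with top value $q$. As $|Y'|\le d$, we can rename the new elements so that $Y'\subseteq[d]$. While $k(\delta)\ne Y'$, add to $\delta$ a vertex $v$ such that $i_v$ beats all nodes of $\delta$, $k_v\in Y'\setminus k(\delta)$, $f_v=f'$, and

$$D_v(k_u)=\{k_w:w\in\delta,\ w\preceq u\}\quad\text{for }u\in\delta .$$

Before each addition we have $\ell(\delta')=f'(k(\delta'))$ for all $\delta'\subseteq\delta$. Applying (1) to the face $\{w\in\delta:w\preceq u\}$ shows that $f_u$ and $f'$ agree on the subsets of $D_v(k_u)$. So the enlarged set is a face, and by (1) the equality with $f'$ persists. We end with a face of value $q$. Hence $\ell$ is up-exact.

For Item 2, split $[d]$ into parts indexed by $c$, each of size at least $\lfloor d/|c|\rfloor$. Let $b(v)$ be the index of the part containing $k_v$. If $\ell(\delta)\ne0$, then $|k(\delta)|\ge t$, so $k(\delta)$ omits at most $s$ elements of $[d]$. Since $s$ does not depend on $t$, we can take $t$ so large that $\lfloor d/|c|\rfloor-s>K$. QED

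### 3.4 Repairing Defects

A cell $f$ on $N$ is *almost exact* if $f(N)=1$ and $f$ is up-exact wherever it is non-zero. A *defect* is a set at which it is not up-exact.

A *cut* of $f$ is a set $c\subseteq N$ with $f(N\setminus c)\ne1$. Cuts are non-empty, and supersets of cuts are cuts. Let $\mu_f(z)$ be the greatest number of pairwise disjoint cuts contained in $z$.

**Lemma 6** *For every almost exact cell $f$ there is an almost exact cell $F$ such that, for each defect $x$ of $F$, some defect $z$ of $f$ has $\mu_F(x)<\mu_f(z)$.*

**Proof:** Let $f$ be a cell on $N$, and assume that it has a defect. Put $n=|N|$ and $K=3n$. For each defect $z$, the set $c_z=N\setminus z$ is a cut, since $f(z)=0$. Apply Lemma 5 to $K$ and $c_z$, obtaining $\Delta_z$, $\ell_z$ and $b$. Let $M$ be the disjoint union of $N$ and the vertex sets of all the $\Delta_z$. Extend $b$ to $M$ by the identity on $N$.

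Put $L=K+|M|$. Apply Lemma 2 to $M$, $K$ and the bound $nK$, with $|I|>2L$. Let $V=I\times M$. For $j\in N$, the *block* $V_j=I\times b^{-1}(j)$ has more than $2L$ elements. For $x\subseteq V$ put

$$x_j=x\cap V_j,\qquad\sigma(x)=\{j\in N:|x_j|>K\}.$$

*The patches.* For each defect $z$ and each $i\in I$ there is one *patch* $S(z,i)$. It consists of the sets $x\subseteq V$ for which

$$\bigcup_{j\in c_z}x_j=(\{i\}\times\delta)\cup u,$$

where $\delta\in\Delta_z$, the node $i$ beats the node of every element of $u$, and $\chi_i$ is injective on each $u_j$. We call $\delta$, which is determined by $x$ and the patch, the *trace* of $x$. Patches have four properties.

**(P1)** Membership in $S(z,i)$ depends only on the $x_j$ with $j\in c_z$, and in a member these have at most $L$ elements each. Patches are closed under subsets. Every non-member contains a non-member with at most three elements.

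For the last claim, note that membership can fail in three ways. A single element may be of neither permitted form. Two elements of one block, with beaten nodes, may have the same $\chi_i$-value. Or the would-be trace may be a non-face, and then Item 1 of Lemma 5 applies.

**(P2)** If $\sigma(x)$ is a defect $z$, then $x$ lies in a patch.

Here $|x_j|\le K$ for all $j\in c_z$. So Lemma 2 gives an $i$ such that $x\in S(z,i)$ with empty trace.

**(P3)** If $|x_j|>K$, there is at most one pair $(z,i)$ with $j\in c_z$ and $x_j\in S(z,i)$. We call its patch the *owner* of $x_j$.

Indeed, $|u_j|\le K$, so $i$ occurs as a node in $x_j$, and it beats every other node occurring there. This determines $i$. The elements with node $i$ come from vertices of $\Delta_z$, which determines $z$.

**(P4)** Suppose that $x\in S(z,i)$ has a trace $\delta$ with $\ell_z(\delta)\ne0$. Then $c_z\subseteq\sigma(x)$, and any other patch $S(z',i')$ containing $x$ has $c_{z'}\cap c_z=\emptyset$.

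This follows from Item 2 of Lemma 5 and (P3).

*The new cell.* Define

$$F(x)=\begin{cases}f(\sigma(x))&\text{if }x\text{ lies in no patch,}\\ \ell_z(\delta)&\text{if }x\text{ lies in just one patch }S(z,i),\text{ with trace }\delta,\text{ and }f(\sigma(x))=1,\\ 0&\text{otherwise.}\end{cases}$$

We have $F(\emptyset)=0$, and $F(V)=1$ by (P1). For monotonicity, let $x\subseteq y$ with $F(x)\ne0$. If $x$ lies in no patch, then neither does $y$, and $F(x)\le F(y)$ because $f$ is monotone. Otherwise $f(\sigma(y))=1$. Then either $y$ lies in no patch and $F(y)=1$, or $y$ lies only in the patch of $x$, with a trace containing that of $x$.

*Sets in no patch.* We show that $F$ is up-exact and down-exact at every such $x$. Let $q\ge F(x)$. By (P2), $\sigma(x)$ is not a defect, so $f(\tau)=q$ for some $\tau\supseteq\sigma(x)$. The set $x\cup\bigcup_{j\in\tau}V_j$ lies in no patch and has value $q$.

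Now let $0\ne r\le F(x)$, and choose $\tau\subseteq\sigma(x)$ with $f(\tau)=r$. For each $j\in\tau$ such that $x_j$ has an owner, use (P1) to choose a subset of $x$, with at most three elements, that does not belong to this owner. Let $y$ be the union of these subsets and of the $x_j$ with $j\in\tau$. At most $3n=K$ elements of $y$ lie in the other blocks, so $\sigma(y)=\tau$.

Suppose that $y\in S(z,i)$. Since $f(\tau)\ne0$, we have $\tau\not\subseteq z$, so there is a $j\in\tau\cap c_z$. Then $S(z,i)$ owns $x_j=y_j$. But $y$ contains a non-member of that owner, a contradiction. Hence $y$ lies in no patch, and $F(y)=r$.

*Non-zero sets in a patch.* Let $x\in S(z,i)$ have trace $\delta$ and $F(x)\ne0$. Let $r\ne0$ be above or below $F(x)$. Choose a face $\delta'$, respectively above or below $\delta$, with $\ell_z(\delta')=r$. Let $y$ be $x$ with its trace replaced by $\delta'$. The sets $x$ and $y$ agree outside the blocks of $c_z$. By (P4), $\sigma(y)=\sigma(x)$, and any other patch containing $y$ would also contain $x$. So $F(y)=r$.

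We have now shown that $F$ is almost exact, and that all its defects lie in patches.

*The remaining defects.* Suppose that $x\in S(z,i)$ has a trace $\delta$ with $\ell_z(\delta)=0$. Given $q\ne0$, choose a face $\delta'\supseteq\delta$ of value $q$, and put

$$y=x\cup(\{i\}\times\delta')\cup\bigcup_{j\in z}V_j .$$

Then $y\in S(z,i)$ and $\sigma(y)=N$. By (P4), another patch $S(z',i')$ containing $y$ would have $\emptyset\ne c_{z'}\subseteq z$, contrary to the size bound in (P1). So $F(y)=q$, and $x$ is not a defect.

Let $x$ be a defect of $F$. It follows that $x$ lies in some patch $S(z,i)$, and that all its traces have non-zero value. Since $F(x)=0$, there are two possibilities. Either $x$ lies in another patch $S(z',i')$, and we put $c'=c_{z'}$. Or $f(\sigma(x))\ne1$, and we put $c'=N\setminus\sigma(x)$. In both cases $c'$ is a cut of $f$, we have $c'\subseteq z$ by (P4), and

$$|x_j|\le L\quad\text{for all }j\in c_z\cup c'. \tag{2}$$

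For a cut $C$ of $F$, let $\pi(C)=\{j:|V_j\setminus C|\le L\}$. This is a cut of $f$. Indeed, if $V\setminus C$ lies in a patch $S(z'',i'')$, then $\pi(C)\supseteq c_{z''}$. Otherwise $\pi(C)$ contains the cut $N\setminus\sigma(V\setminus C)$.

If $j\in\pi(C)$, then $C$ contains more than half of $V_j$, and so more than $L$ of its elements. Hence disjoint cuts have disjoint images under $\pi$. Also, by (2), $C\subseteq x$ implies $\pi(C)\subseteq z\setminus c'$. So $z\setminus c'$ contains $\mu_F(x)$ pairwise disjoint cuts of $f$. Adding $c'$ gives $\mu_f(z)>\mu_F(x)$. QED

**Proof of Theorem 1:** Apply Lemma 5 to the order dual of $Q$, with any $K$ and $c$. This gives a complex $\Delta$ on a vertex set $N$, and an exact map $\ell$ from $\Delta$ to the dual. Define $f:2^N\to Q$ by $f(x)=\ell(N\setminus x)$ if $N\setminus x\in\Delta$, and $f(x)=0$ otherwise.

The map $f$ is monotone and has $f(N)=1$. It is up-exact and down-exact at the complement of every face, and is $0$ elsewhere. So it is almost exact.

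Each application of Lemma 6 either removes all defects or lowers the greatest value of $\mu$ on a defect. After finitely many applications we have an exact map. It sends $\emptyset$ to $0$, so it is onto by up-exactness. QED

The theorem also has an algebraic form.

**Corollary 1** *A finite distributive lattice with $0\ne1$ embeds into a finitely generated free bounded distributive lattice, preserving the bounds, Heyting implication and its dual, iff its $1$ is join-irreducible and its $0$ is meet-irreducible.*

**Proof:** The free bounded distributive lattice on $V$ is the lattice of upsets of $2^V$. It has both irreducibility properties, and bounded sublattices inherit them. Conversely, a lattice with these properties is the lattice of upsets of a finite bounded poset $Q$. Inverse image under the map of Theorem 1 is a bounded lattice embedding. It preserves implication by up-exactness, and the dual operation by down-exactness. QED

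## 4. A Complete Axiomatization

Figure 1 presents the system LT. The symbol $\circ$ ranges over $+$ and $-$, and $\bar\circ$ is the opposite sign.

| Name | Axiom or rule |
|---|---|
| *Prop* | all instances of propositional tautologies |
| *K* | $[\circ](\varphi\to\psi)\to([\circ]\varphi\to[\circ]\psi)$ |
| *T* | $[\circ]\varphi\to\varphi$ |
| *4* | $[\circ]\varphi\to[\circ][\circ]\varphi$ |
| *converse* | $\varphi\to[\circ]\langle\bar\circ\rangle\varphi$ |
| *confluence* | $\langle\circ\rangle[\circ]\varphi\to[\circ]\langle\circ\rangle\varphi$ |
| *Grz* | $[\circ]\big([\circ](\varphi\to[\circ]\varphi)\to\varphi\big)\to\varphi$ |
| *Rules* | modus ponens; from $\varphi$ infer $[\circ]\varphi$ |

Figure 1: The system LT.

We first relate LT to finite bounded posets by a standard filtration argument. Fix a scheme $\varphi$, and let $S$ be its set of subschemes. Let $\Sigma$ consist of all subschemes of the schemes $[\circ](\psi\to[\circ]\psi)$ with $\psi\in S$.

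A *type* is a subset of $\Sigma$ that respects the truth tables of $\neg$ and $\vee$, and contains $\psi$ whenever it contains $[\circ]\psi$. For types $u,v$, write $u\preceq v$ if every $[+]\psi\in u$ belongs to $v$ and every $[-]\psi\in v$ belongs to $u$. Write $u<v$ if $u\preceq v$ but not $v\preceq u$. Adding equality gives a partial order $\le$.

A *quasi-model* for $\varphi$ is a set $\mathcal U$ of types such that:

- $\mathcal U$ is bounded under $\le$, and some member contains $\varphi$;
- if $u\in\mathcal U$, $\psi\in S$ and $[+]\psi\notin u$, then $\psi\notin v$ for some $v\ge u$ in $\mathcal U$;
- the same holds with $[-]$ and $v\le u$.

**Lemma 7** *The following are equivalent: $\varphi$ is LT-consistent; $\varphi$ has a quasi-model; $\varphi$ is satisfiable on a finite bounded poset.*

**Proof:** LT is sound on finite bounded posets, so the third condition implies the first. Given a quasi-model, make each letter true at the types containing it. By induction, each $\psi\in S$ is true exactly at the types containing it. So the second condition implies the third.

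Now let $\varphi$ be consistent. In the canonical model of LT, the two relations are mutually converse, reflexive, transitive and confluent (Blackburn et al., 2001). Take the connected component of a maximal consistent set containing $\varphi$. By confluence, any two of its points have a common upper bound and a common lower bound. Let $\mathcal U$ consist of the types $\Gamma\cap\Sigma$ for $\Gamma$ in this component. By axiom *4*, the canonical relation for $[+]$ implies $\preceq$ on types. We claim:

$$\text{if }u\in\mathcal U,\ \psi\in S\cap u\text{ and }[+]\psi\notin u,\text{ then }\psi\notin v\text{ for some }v>u\text{ in }\mathcal U. \tag{3}$$

From *Grz* and *4* we derive $[+]\big([+](\psi\to[+]\psi)\to\psi\big)\to[+]\psi$. So a point of type $u$ has a successor whose type $v$ contains $[+](\psi\to[+]\psi)$ and omits $\psi$. By *T*, that boxed scheme is not in $u$. Thus $u<v$, which proves (3). Together with its dual, (3) gives the last two conditions on quasi-models, since we can take $v=u$ when $\psi\notin u$.

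As $\mathcal U$ is finite and directed, it has a member $v$ with $u\preceq v$ for all $u\in\mathcal U$. Suppose that also $v\preceq u$. Then $u$ and $v$ contain the same boxed schemes, and neither has a strict successor in $\mathcal U$. By (3), each contains a letter $\alpha$ iff it contains $[+]\alpha$. Hence $u=v$. So $v$ is the greatest element under $\le$. A least element is obtained dually. QED

**Theorem 2** *Let $G$ be a bounded acyclic network with at least one edge. A scheme is a law of $G$ iff it is derivable in LT. In particular, LT is the tense logic of the finite Boolean lattices.*

**Proof:** Each component of $\mathbb A^{\mathbb P}$ is a product of bounded posets, and so is bounded. Soundness follows by Lemma 1.

Suppose that $\varphi$ is not derivable. By Lemma 7 it fails on a finite bounded poset, and by Theorem 1 it fails on some $2^V$. Let $C$ be a component of $G$ with an edge, and let $a$ be its source. Then $C^V$ is a component of $\mathbb A^V$, and $\xi\mapsto\{p:\xi(p)\ne a\}$ is an exact map from $C^V$ onto $2^V$. So $\varphi$ fails on $\mathbb A^V$, and is not a law. QED

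## 5. Complexity

Validity of individual DCL-PC formulas is PSPACE-complete (van der Hoek et al., 2010; Balbiani, Herzig, Schwarzentruber, & Troquard, 2014). A law concerns infinitely many systems, but on bounded networks it can still be checked in exponential time.

**Theorem 3** *For every bounded acyclic network with at least one edge, the set of laws is EXPTIME-complete.*

**Proof:** By Lemma 7 and Theorem 2, it suffices to consider satisfiability on finite bounded posets.

For the upper bound we eliminate types, as in Pratt (1979). There are $2^{O(|\varphi|)}$ of them. For each pair $u_0\le u_1$, start with all types between the two, and repeatedly delete any type that lacks a required witness. Accept if, for some pair, $u_0$, $u_1$ and a type containing $\varphi$ survive. The survivors then form a quasi-model. Conversely, no member of a quasi-model with these bounds is ever deleted.

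For the lower bound we use the following EXPTIME-complete problem (Spaan, 1993). Given basic modal formulas $\chi$ and $\psi$, is there a Kripke model in which $\chi$ holds everywhere and $\psi$ holds somewhere? By filtration, a finite model suffices. Take new letters $\alpha_0,\dots,\alpha_3$. Let the translation $'$ fix letters, commute with the connectives, and satisfy

$$(\Diamond\eta)'=\langle+\rangle\big(\alpha_1\wedge\langle-\rangle(\alpha_2\wedge\langle+\rangle(\alpha_3\wedge\langle-\rangle(\alpha_0\wedge\eta')))\big).$$

Consider $\alpha_0\wedge\psi'\wedge[+][-](\alpha_0\to\chi')$. On a bounded poset, $[+][-]$ quantifies over all points. So if this scheme is satisfied, the $\alpha_0$-points, related by the displayed zigzag, form the required Kripke model.

Conversely, take a finite Kripke model. For each arc $e=(w,v)$, add three points with $w<e_1>e_2<e_3>v$. Then add a least and a greatest point. Make $\alpha_0$ true at the original worlds, and $\alpha_k$ true at the points $e_k$. The scheme is satisfied on this poset. QED

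## 6. Characterizing the Decidable Networks

We now show that boundedness is necessary.

**Theorem 4** *For every acyclic network that is not bounded, the set of laws is $\Pi^0_1$-complete. If some component has two sinks, this already holds for the laws that use only $[+]$.*

By Lemma 1, the non-laws are recursively enumerable. For hardness we may assume, by symmetry, that some component has two sinks. Then some agent lies below two sinks. Otherwise each agent would determine a unique sink, and this sink would be constant on each component.

### 6.1 Isolating an Allocation

Call an allocation *terminal* if it gives every variable to a sink. Write $x_p$ for the agent to which $x$ gives $p$, and $\bar a$ for the allocation giving everything to $a$. Our first task is to single out one terminal allocation.

A *comb* of length $r\ge2$ consists of distinct sinks $e_1,\dots,e_r$ and agents $a_r\le\dots\le a_2$, such that $a_l$ is a maximal common lower bound of $e_k$ and $e_l$ whenever $k<l$. A comb of length 2 exists. Fix one of the greatest possible length $r$.

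Take letters $\beta_1,\dots,\beta_r$ and put $C_l=[+](\beta_l\wedge\bigwedge_{k\ne l}\neg\beta_k)$. A terminal allocation has *colour $l$* if it satisfies $C_l$. Thus $\langle+\rangle C_l$ says that a terminal allocation of colour $l$ lies above the current one. For a scheme $\varphi$, define

$$A_l=\langle+\rangle C_l\wedge\bigvee_{k<l}\langle+\rangle C_k,$$

$$\Theta_2=A_2\wedge[+](A_2\to\varphi),\qquad\Theta_l=A_l\wedge[+](A_l\to\langle+\rangle\Theta_{l-1})\quad(2<l\le r).$$

**Lemma 8** *Fix an interpretation of the letters on $\mathbb A^{\mathbb P}$.*

1. *If $\Theta_r$ is true somewhere, then $\varphi$ is true at a point that lies below exactly one terminal allocation of colour 1.*
2. *If each $\beta_l$ is true just at $\bar e_l$, and $\varphi$ is true at $\bar a_2$, then $\Theta_r$ is true at $\bar a_r$.*

**Proof:** For Item 1, unfold $\Theta_r$. We obtain points $y^r\le\dots\le y^2$ such that $y^l$ is maximal among the points satisfying $A_l$, and $\varphi$ holds at $y^2$. For $l\ge2$ choose a terminal $w^l\ge y^l$ of colour $l$. There is also a terminal $w^1\ge y^2$ of colour 1. Suppose that $w^0\ge y^2$ is another one, with $w^0_p\ne w^1_p$.

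Let $0\le k<l$ and $l\ge2$. Every common lower bound of $w^k$ and $w^l$ satisfies $A_l$, so $y^l$ is a maximal one. Hence $y^l_p$ is a maximal common lower bound of $w^k_p$ and $w^l_p$. It lies below both $w^0_p$ and $w^1_p$, so it is not a sink, and therefore $w^k_p\ne w^l_p$. Now choose a maximal common lower bound $a\ge y^2_p$ of $w^0_p$ and $w^1_p$. The sinks $w^0_p,\dots,w^r_p$ and the agents $y^r_p\le\dots\le y^2_p\le a$ form a comb of length $r+1$, a contradiction.

For Item 2, $A_l$ holds at $\bar a_l$ and at no point strictly above it. By induction on $l$, $\Theta_l$ holds at $\bar a_l$. QED

### 6.2 Encoding Tilings

Whether a finite set of Wang tiles can tile some finite torus is a $\Sigma^0_1$-complete problem (Gurevich & Koryakov, 1972). Almeida and Knudstorp (2026) and Pawlowski (2026) encode this problem in powersets with the top removed, and we adapt that idea. Here a single variable can have many relevant positions in the network. To cope with this, we represent every row and column redundantly.

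Let $n=|\mathbb A|$ and $m=5n$. A *group* $g$ is specified by an axis (horizontal or vertical), a level in $\mathbb Z_3$, and a number in $[mn+1]$. Each group has $m$ *sorts* of its own, and we write $s\in g$. A group $g'$ *follows* $g$ if it has the same axis and the next level.

We use a letter $\gamma_s$ for each sort, a letter $\rho_g$ for each group, a letter $T$ for each tile, and one more letter $\lambda$. For the rest of this section, $\Diamond\psi$ abbreviates $\langle+\rangle(\langle+\rangle C_1\wedge\psi)$, and $\Box$ is its dual. Put

$$\omega=\langle+\rangle\neg\langle+\rangle C_1,\qquad R_g=\langle+\rangle[+]\rho_g,$$

$$H_s=\Diamond\Big(\omega\wedge\Box\big(\omega\to(\gamma_s\wedge\bigwedge_{s'\ne s}\neg\gamma_{s'})\big)\Big),\qquad H_g=\bigwedge_{s\in g}H_s .$$

For sorts or groups $a,b$ and a letter $\kappa$, put $J(a,b,\kappa)=\Diamond(H_a\wedge H_b\wedge\Box\kappa)$. Let $\varphi$ be the conjunction of the following schemes.

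- **(a)** $\Box(\omega\to\bigvee_sH_s)$.
- **(b)** $J(g,g,\lambda)\wedge\Diamond(R_g\wedge\bigwedge_{s\notin g}\neg H_s)$, for every group $g$.
- **(c)** $\Box\big(J(g,g,\lambda)\wedge R_{g'}\to J(g,g',\lambda)\big)$, whenever $g'$ follows $g$.
- **(d)** $\neg\Diamond(H_s\wedge H_{s''}\wedge\Box T\wedge\Box T')$, for sorts $s,s''$ on different axes and tiles $T\ne T'$.
- **(e)** $\Box\big(J(s,s',\lambda)\wedge H_{s''}\to\bigvee_{(T,T')}(J(s,s'',T)\wedge J(s',s'',T'))\big)$.

In (e), $s\in g$ and $s'\in g'$ are distinct sorts, $g'$ equals or follows $g$, and $s''$ is on the other axis. If $g'=g$, the disjunction ranges over the pairs with $T=T'$. Otherwise it ranges over the pairs in which $T'$ may come directly after $T$ along the axis of $g$.

The *support* $\operatorname{supp}(x)$ of an allocation is the set of variables $p$ such that $x_p$ lies below at least two sinks. Suppose that $y$ lies below exactly one terminal allocation $w$ of colour 1. On the interval $B=[y,w]$, the operators $\Diamond$ and $\Box$ then range over $B$, and $\omega$ holds exactly at the points with non-empty support.

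**Lemma 9** *With this $\varphi$, the scheme $\Theta_r$ is satisfiable on some $\mathbb A^{\mathbb P}$ iff the tiles can tile a finite torus.*

**Proof:** *From a tiling to a model.* By repeating the tiling, we may assume that the torus is $\mathbb Z_N\times\mathbb Z_N$ with $3\mid N$. Let $\mathbb P$ consist of the pairs $(k,s)$, where $k\in\mathbb Z_N$ is a *position* and $s$ is a sort of level $k\bmod3$. Make $\beta_l$ true just at $\bar e_l$. Make $\rho_g$ true just at the allocation that gives the variables with sorts in $g$ to $e_2$, and the others to $e_1$. For $x\in B=[\bar a_2,\bar e_1]$, let:

- $\gamma_s$ hold iff $\operatorname{supp}(x)$ consists of one variable, of sort $s$;
- $\lambda$ hold iff $\operatorname{supp}(x)$ lies on one axis and within two consecutive positions;
- $T$ hold iff, for every horizontal and every vertical variable in $\operatorname{supp}(x)$, the tile at their two positions is $T$.

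The supports of the points of $B$ above $x$ are exactly the subsets of $\operatorname{supp}(x)$, and $\operatorname{supp}(\bar a_2)=\mathbb P$. So $\lambda$ and $T$ persist upwards in $B$, and $H_s$ says that the support has a variable of sort $s$. This gives (a) and (d) at $\bar a_2$.

For (b), use a point with support $\{k\}\times g$, for any position $k$ of the level of $g$, and the point that gives the variables with sorts in $g$ to $a_2$ and the others to $e_1$.

For (c), $J(g,g,\lambda)$ implies that the support contains some $\{k\}\times g$. The scheme $R_{g'}$ implies that it contains all variables with sorts in $g'$, and in particular $\{k+1\}\times g'$.

In (e), $J(s,s',\lambda)$ yields variables $(k,s)$ and $(k',s')$ in the support. Their levels force $k'=k$ if $g'=g$, and $k'=k+1$ otherwise. The tiling then supplies $T$ and $T'$. So $\varphi$ holds at $\bar a_2$, and Lemma 8 applies.

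*From a model to a tiling.* By Lemma 8, $\varphi$ holds at the least point of an interval $B=[y,w]$ as above. We work in $B$.

A *mark* is a maximal point among those with non-empty support. It differs from $w$ at exactly one variable, and each variable carries at most $n$ marks. The variables carrying the marks above $x$ are exactly those in $\operatorname{supp}(x)$. By (a), each mark satisfies exactly one $\gamma_s$, and we call $s$ its sort. The scheme $H_s$ holds at $x$ iff a mark of sort $s$ lies above $x$.

To *reduce* $x$, replace $x_p$ by $w_p$ for all $p\notin\operatorname{supp}(x)$. This changes neither the marks nor the terminal allocations above $x$. If $x$ and $x'$ differ from $w$ on disjoint sets of variables, they have a coordinatewise meet $x\sqcap x'$. The marks above it are those above $x$ or $x'$.

A *line* of group $g$ is a point that satisfies $\Box\lambda$ and is maximal among the points satisfying $H_g$. By (b), every group has a line. Given a line $x$, choose one mark above it of each sort in $g$. By maximality, $x$ differs from $w$ only at the variables of these marks. So $x$ is reduced and $|\operatorname{supp}(x)|\le m$. Since $m=5n$, five of the chosen marks lie on distinct variables. Fix five such marks as the *representatives* of $x$.

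We claim that every line $x$ of group $g$ has a *successor*. By this we mean a line $x^*$ of a group following $g$, with support disjoint from that of $x$, such that $x\sqcap x^*$ satisfies $\Box\lambda$.

The variables in $\operatorname{supp}(x)$ carry at most $mn$ marks, and $mn+1$ groups follow $g$. So for some following group $g'$, none of these marks has a sort in $g'$. By (b), some point $z$ satisfies $R_{g'}$ and has only marks of group $g'$ above it. We may take $z$ to be reduced. Its support is disjoint from that of $x$.

By (c) at $x\sqcap z$, there are $x'\ge x$ and $z'\ge z$ such that $x'\sqcap z'$ satisfies $H_g\wedge H_{g'}\wedge\Box\lambda$. Its marks of group $g$ lie above $x'$, so $x'=x$ by maximality. Its marks of group $g'$ lie above $z'$. Any maximal $x^*\ge z'$ satisfying $H_{g'}$ is then a successor of $x$, which proves the claim.

As $B$ is finite, each axis has a cycle of lines, each a successor of the previous one. It remains to assign tiles to pairs of lines.

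Let $v,v''$ be marks on different axes and different variables. By (d), at most one tile $T$ has $\Box T$ true at $v\sqcap v''$. If there is one, call it $T(v,v'')$.

Now let $v,v',v''$ be marks on three distinct variables, with sorts $s,s',s''$ as in (e), and with $\Box\lambda$ true at $v\sqcap v'$. They are the only marks above $v\sqcap v'\sqcap v''$. So a point above this meet that satisfies $H_s\wedge H_{s''}$ lies below $v\sqcap v''$, and similarly for $s'$ and $v'$. Thus (e) shows that $T(v,v'')$ and $T(v',v'')$ exist. They are equal if $g'=g$, and they match along the axis if $g'$ follows $g$.

Take a horizontal line and a vertical line. Give them the tile $T(v,u)$, where $v$ and $u$ are any of their respective representatives that lie on distinct variables. To see that this is well defined, let $(v',u')$ be another such pair. Choose a horizontal representative $v''$ that avoids the variables of $v,v',u,u'$. By the previous paragraph, all the following tiles exist and

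$$T(v,u)=T(v'',u)=T(v'',u')=T(v',u').$$

Finally, take a line, its successor, and a line on the other axis. They have representatives on three distinct variables, so the two tiles concerned match. The two cycles therefore give a tiling of a torus. QED

The scheme $\neg\Theta_r$ is computable from the tiles, and it uses only $[+]$. By Lemmas 1 and 9, it is a law iff no finite torus can be tiled. This proves Theorem 4. Applying our results to the two-agent network and to the stars gives the following.

**Corollary 2** *For two agents, the laws built from $[\mathtt{give}_1^*]$ and $[\mathtt{give}_2^*]$ are axiomatized by LT and are EXPTIME-complete. For any fixed number $n\ge3$ of agents, the laws built from $[\mathtt{give}_1^*]$ alone are $\Pi^0_1$-complete.*

## 7. Related Work

The logic DCL-PC, the programs $\mathtt{give}_i$, and the descriptions of allocations used in Lemma 1 are due to van der Hoek et al. (2010). Their authority graphs concern shared access to variables, whereas our edges govern transfers. Gerbrandy (2006) found a similar boundary between two and three agents for logics of propositional control, where it arises from the ability operators. Asking for the substitution-closed validities of a dynamic logic is familiar from public announcement logic (Holliday, Hoshi, & Icard, 2012).

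For one direction of the order, results like Theorem 1 are classical. They go back to Maksimova, Skvortsov, and Shehtman (1979), and related constructions underlie the modal logic of forcing (Hamkins & Löwe, 2008). Xiao (2026a) shows that the powers of any non-trivial finite bounded poset have the intermediate logic KC. These results need only up-exact maps. We know of no earlier proof of the two-sided statement. In a fixed dimension, Hirsch and Reynolds (2018) prove that the tense logic of the coordinatewise ordered real plane is decidable.

Almeida and Knudstorp (2026) and, independently, Pawlowski (2026) proved that Medvedev's logic is undecidable by encoding periodic tilings. Xiao (2026b) deduced from this the undecidability of the logic of chequered sets, introduced by van Benthem, Bezhanishvili, and Gehrke (2003). The frames of that logic are the allocation posets of the three-agent star, so undecidability in that case is due to Xiao. Theorem 4 covers the powers of every finite poset in which some point lies below two maximal points.

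## 8. Conclusions

We have classified the laws of passing and returning control in acyclic networks. When each component has one source and one sink, neither the size nor the shape of the network matters, provided that it has an edge. Its laws are exactly those shared by all finite bounded posets. In every other acyclic network, no recursive set of axioms captures the laws.

Several questions remain open. Our proof of Theorem 1 uses very large sets $V$, and we do not know the true number of variables needed to represent a poset. We have not classified networks with cycles. Nor have we treated schemes that contain the ability operators of CL-PC, which would describe how first-order and second-order control interact.
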